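# The Average Speed of Morrison-type Algorithms without Convexity

Claude

*Autonomous unpublished manuscript*

This paper counts the exact global minimizations of Morrison's quadratic functional needed to solve a program with $n$ inequality constraints to accuracy $\varepsilon$, on average over a uniformly random right-hand side. The minima are assumed attained, the optimal values lie in a known interval, and the updating rule sees only objective values and constraint violations. Morrison's own rule needs $O(\ln(1/\varepsilon))$ minimizations, and without further assumptions this order is optimal. If the objective is continuous and the sublevel sets of the violation are connected, the best bound valid for all such programs is

$$\big(\max\{2,\,n/2\}+o(1)\big)\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$

as $\varepsilon\to0$, with $n$ and the interval fixed.

## 1. Introduction

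Morrison [12] proposed to solve the problem

$$\text{minimize } f(x)\text{ subject to } g_i(x)\le b_i,\quad i=1,\dots,n, \tag{1}$$

by minimizing, for a sequence of targets $M=M_k$, the functional

$$I(x,M)=(f(x)-M)^2+\sum_{i=1}^n (g_i(x)-b_i)_+^2 . \tag{2}$$

His rule increases the target by the square root of the last minimum. Kurcyusz and Majchrzak [10] call this rule Algorithm B and prove convergence results for it without convexity or smoothness. They justify the tangent rule, Algorithm C, for convex programs only. They also use connectedness of the sublevel sets of the violation, their assumption (A1), in proving an Everett theorem for (2).

How fast can a Morrison-type algorithm be if essentially nothing, or only connectedness, is assumed?

For convex programs, the related level-set methods need $O(\ln(1/\varepsilon))$ Newton or secant steps [1]. For linear programs the tangent rule is essentially the LP-Newton method [8, 11]. Under connectedness alone, bisection on $M$ needs $\log_2(1/\varepsilon)+O(1)$ steps. Without connectedness, a particular $b$ may require order $1/\varepsilon$ steps (Example 1).

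It is therefore natural to draw $b$ at random, as in smoothed analysis ([14]; see [5] for recent work on continuous optimization). Programs are known to be calm for almost every right-hand side [4], and smooth programs generically satisfy second-order conditions [15]. These results give no rate that is uniform over programs. For zero finding, a secant–bisection method needs $O(\ln\ln(1/\varepsilon))$ steps on average [13], but there the function itself is random and smooth. Here the program is chosen by an adversary and only $b$ is random.

Section 3 shows that Algorithm B has the optimal order, $\ln(1/\varepsilon)$, when connectedness is not assumed. Sections 4 and 5 show that under connectedness a safeguarded secant rule beats bisection by an unbounded factor, and they find the optimal leading constant. It equals $2$ for up to four constraints and $n/2$ beyond. I know of no earlier result of this kind.

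The upper bound rests on Dorronsoro's theorem on affine approximation [6]. Geometrically, Algorithm B is the sphere tracing of computer graphics [9], and safeguarding by bisection is classical [3]. The spikes in Example 3 are related to the known obstruction to a sup-norm version of Dorronsoro's theorem [7].

All minimizations are exact and global. The functional (2) is kept fixed, since a freely chosen penalty weight would move the whole difficulty into one subproblem. The gain over bisection is asymptotic, and no claim is made for practical accuracies.

## 2. Properties of the Functional $I(\cdot,\cdot)$

Fix $n\ge1$ and $F>0$. Let $X$ be a set, $f:X\to\mathbb R$ and $g:X\to\mathbb R^n$. The vector $b$ is uniformly distributed on $\Omega=[0,1]^n$; other cubes reduce to this one by translation and a common scaling of $f$ and $g$. Write $\hat f(b)$ for the optimal value of (1), $r(x)=(g(x)-b)_+$ for the vector of violations, and $\mathbf 1$ for a vector of ones. The following hypotheses are part of the definition of a *program*.

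(H1) $\hat f(\mathbf 1)\ge0$, and some $x^+$ satisfies $g(x^+)\le0$, $f(x^+)=F$.

(H2) For all $b\in\Omega$ and $M\in\mathbb R$, a minimizer $x(b,M)$ of $I(\cdot,M)$ is specified. The values of $f$ and $r$ at it are Borel functions of $(b,M)$.

Thus $0\le\hat f(b)\le F$. The next assumption is made only where stated.

(A1) $X$ is a topological space, $f$ is continuous, and the sets $\{x:|r(x)|\le\gamma\}$ are connected for all $\gamma\ge0$ and $b\in\Omega$.

For instance, (A1) holds for convex $g_i$ and any continuous $f$ on a Euclidean space.

A *rule* knows $n,F,\varepsilon,b$ and may use random numbers. It chooses targets one at a time, measurably. The *answer* to a target $M$ is the pair $(f(x),r(x))$ at $x=x(b,M)$. After $N$ targets the rule stops and names one of the minimizers obtained. A point $x$ is an *$\varepsilon$-solution* if

$$f(x)\le\hat f(b)+\varepsilon,\qquad |r(x)|\le\varepsilon .$$

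A rule is *correct* on a class of programs if, for every program of the class and every $b$, it almost surely stops and names an $\varepsilon$-solution. The expectation $\mathsf EN$ is taken over $b$ and the random numbers.

Throughout, $0<\varepsilon<1$ and

$$K=\ln(1/\varepsilon),\qquad c=\max\{2,n/2\}.$$

Unless stated otherwise, $C$ denotes constants depending only on $n$ and $F$. The terms $o(1)$ refer to $\varepsilon\to0$ and are uniform over programs and rules.

Let $E$ be the closure of $\{(g(x),f(x)):x\in X\}+\mathbb R^{n+1}_+$. Suppressing $b$, put

$$d(M)=\big(\min_x I(x,M)\big)^{1/2},\qquad D(M)=\operatorname{dist}((b,M),E).$$

Then

$$D(M)^2=\inf_x\big\{(f(x)-M)_+^2+|r(x)|^2\big\}. \tag{3}$$

**LEMMA 1.**

(i) $D\le d$, and $D$ is nonincreasing and vanishes for $M\ge\hat f(b)$.

(ii) If $M\le\hat f(b)$, then $M+d(M)\le\hat f(b)$. If also $d(M)\le\varepsilon$, then $x(b,M)$ is an $\varepsilon$-solution.

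(iii) Under (A1), $d(M)=D(M)$ for $M\le F$, and $D(M)>0$ exactly when $M<\hat f(b)$.

*Proof.* Part (i) follows from (3). Part (ii) is Morrison's observation: restricting $I$ to feasible points gives $d(M)\le\hat f(b)-M$, while a minimizer has $f(x)\le M+d(M)$ and $|r(x)|\le d(M)$.

For (iii) we argue as in [10, Lemma 2]. Let $f(x)<M\le F$. The connected set $\{x':|r(x')|\le|r(x)|\}$ contains $x$ and $x^+$, so it contains a point $x'$ with $f(x')=M$. Then $I(x',M)\le|r(x)|^2$, and (3) gives $d\le D$. Finally, $d(M)=0$ yields, by (H2), a feasible point of value $M$. ∎

**LEMMA 2.** The boundary $\Gamma$ of $E$ is the graph of a $\sqrt{n+1}$-Lipschitz function over the hyperplane $\mathbf 1^\perp\subset\mathbb R^{n+1}$. If $\Pi=\Omega\times[M',M'']$ and $\chi\ge0$ is nonincreasing on $(0,\infty)$, then

$$\int_{\Pi\setminus E}\chi(\operatorname{dist}(z,E))\,dz\le\big(1+n(M''-M')\big)\int_0^1\chi(s)\,ds. \tag{4}$$

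*Proof.* Put

$$\tau(z)=\inf_x\max\{g_1(x)-z_1,\dots,g_n(x)-z_n,\ f(x)-z_{n+1}\}.$$

By (H1), $0\le\tau(0)\le F$. So $\tau$ is finite and $1$-Lipschitz. Moreover $\tau(z+s\mathbf 1)=\tau(z)-s$ and $E=\{\tau\le0\}$. This proves the first assertion, and also shows that $\tau\le\operatorname{dist}(\cdot,E)$.

Every point of $\Pi$ has the form $z_0+s\mathbf 1$, where $0\le s\le1$ and $z_0$ lies on one of the $n+1$ lower faces. These parametrizations have Jacobian one, and the faces have total area $1+n(M''-M')$. Along each such segment $\tau$ runs through an interval of length one. The integral of $\chi(\tau)$ over the part where $\tau>0$ is therefore at most $\int_0^1\chi$. ∎

## 3. Convergence without Connectedness

**Algorithm B** (Morrison). Start with $M_0=0$. If $d(M_k)\le\varepsilon$, stop with $x(b,M_k)$. Otherwise put $M_{k+1}=M_k+d(M_k)$.

**THEOREM 1.** Algorithm B is correct on the class of all programs, and

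$$\mathsf EN\le1+(1+nF)(1+K).$$

There is a program on which every rule that is correct on this class has $\mathsf EN\ge(nF/2-o(1))K$.

*Proof.* By Lemma 1(ii), $M_k\le\hat f(b)$ for all $k$. Each nonfinal step raises the target by more than $\varepsilon$, so the algorithm stops, and it is correct.

For a nonfinal step and $M\in[M_k,M_{k+1}]$ we have $\max\{D(M),\varepsilon\}\le M_{k+1}-M_k$. Hence

$$N-1\le\int_0^{\hat f(b)}\frac{dM}{\max\{D(M),\varepsilon\}}.$$

If $M<\hat f(b)$, then $\tau(b,M)\ge0$, and the set $\{\tau=0\}$ is null. Integrate over $b$ and apply (4) with $\chi(s)=1/\max\{s,\varepsilon\}$. This gives the upper bound. The lower bound is proved in Example 1. ∎

**Example 1.** Let $X$ consist of $x^+$, with $g(x^+)=0$ and $f(x^+)=F$, and of the pairs $(i,v)\in\{1,\dots,n\}\times[0,F]$. Let $f(i,v)=v$, and let $g(i,v)$ be the $i$-th unit vector.

Suppose $\varepsilon<F$ and $u=1-\max_ib_i>\varepsilon$. Since $d(M)\le\operatorname{dist}(M,[0,F])+u$, the interval $[M-d(M),M+d(M)]$ covers length at most $2u$ of $[0,F]$. If a run uses fewer than $(F-\varepsilon)/(2u)$ targets, its intervals miss some rational $v\in(0,F-\varepsilon)$.

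Add to $X$ a point with $g=0$ and $f=v$, keeping the old minimizers whenever they remain optimal. The run is unchanged, but no old point is an $\varepsilon$-solution of the new program. There are only countably many such programs, so a correct rule has $N\ge(F-\varepsilon)/(2u)$ almost surely. Therefore

$$\mathsf EN\ge\frac{F-\varepsilon}{2}\int_\varepsilon^1\frac{n(1-u)^{n-1}}{u}\,du=\Big(\frac{nF}{2}-o(1)\Big)K .$$

## 4. Convergence under Connectedness

Assume (A1). By Lemma 1, one minimization gives $D(M)$ and decides whether $M<\hat f(b)$. For $M>F$ we know that $D(M)=0$ without minimizing.

Algorithms B and C both have the form $M\mapsto M+d(M)/s$, with $s=1$ and $s=(f(x)-M)/d(M)$ respectively. The next algorithm takes $s$ from a secant and reuses it for many steps before checking the result. For small $\varepsilon$ put

$$m=\lceil\ln K\rceil,\qquad q=\lfloor c^{-1}\log_2K-7\log_2m\rfloor\ge1,\qquad\delta_j=2^{-j}(\sqrt n+F).$$

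**Algorithm S.** Start with $W=0$ and $j=0$. While $2\delta_j>\varepsilon$, perform the following cycle, in which $W_0=W$ and $j_i=j+iq$.

1. Draw $U'\in[4,5]$ and $U_0,\dots,U_{m-1}\in[2,3]$ independently and uniformly. Put
$$M'=W-U'\delta_j,\qquad M_0=W-U_0\delta_j,\qquad s=\frac{D(M')-D(M_0)}{M_0-M'}.$$

2. If $s>0$, compute for $i=0,\dots,m-1$
$$M_i=W_i-U_i\delta_{j_i},\qquad W_{i+1}=M_i+D(M_i)/s .$$

3. If $s>0$ and $D(W_m-\delta_{j_m})>0=D(W_m+\delta_{j_m})$, put $W=W_m$. Otherwise the cycle *fails*: bisect $[W-\delta_j,W+\delta_j]$ $mq$ times, retaining $\hat f(b)$, and let $W$ be the final midpoint. In either case replace $j$ by $j+mq$.

At the end, name $x(b,W-\delta_j)$.

**THEOREM 2.** Algorithm S is correct on the programs satisfying (A1). On each of them,

$$\mathsf EN\le(c+o(1))\frac{K}{\ln K},$$

and every run has $N\le(1+o(1))\log_2(1/\varepsilon)$.

The proof uses the following lemma. It says that the distance to a Lipschitz graph is nearly linear along most rays at most scales.

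**LEMMA 3.** Let $\varphi:\mathbb R^n\to\mathbb R$ be Lipschitz with graph $\Gamma$, let $P(y)=(y,\varphi(y))$, and let $e\in\mathbb R^{n+1}$ be a unit vector. Let $Q^0$ be a cube of side $\ell_0$, and put $\ell_j=2^{-j}\ell_0$. There are Borel functions $s_j:Q^0\to[0,1]$ such that

$$\sum_{j\ge0}\int_{Q^0}|s_{j+1}-s_j|^2\le C|Q^0| \tag{5}$$

and, for $0<\theta\le1/2$,

$$\sum_{j\ge0}\ \sup_{0<t\le\ell_j}\Big|\big\{y\in Q^0:\ |\operatorname{dist}(P(y)-te,\Gamma)-s_j(y)t|>\theta\ell_j\big\}\Big|\le C\theta^{-c}\Big(\ln\frac1\theta\Big)^{2c+1}|Q^0|. \tag{6}$$

Here $C$ depends only on $n$ and the Lipschitz constant.

*Proof.* We use the dyadic cubes of sides $\ell_0,\ell_1,\dots$ in the grid generated by $Q^0$. For such a cube $Q$, of side $\ell(Q)$, let $5Q$ be its concentric fivefold enlargement. Let $A_Q$ be the best affine approximation to $\varphi$ in $L^2(5Q)$, and put

$$\beta_Q^2=\frac1{\ell(Q)^2|5Q|}\int_{5Q}|\varphi-A_Q|^2 .$$

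Dorronsoro's theorem ([6]; see [2, Theorem 1.2 and Lemma 2.5]) states that $\sum_Q\beta_Q^2|Q|\le C\|\nabla\varphi\|_2^2$ for $\varphi\in W^{1,2}(\mathbb R^n)$. Subtracting a constant from our $\varphi$ and multiplying by a cutoff equal to one on $9Q^0$, we obtain

$$\sum_{Q\subset5Q^0}\beta_Q^2|Q|\le C|Q^0|. \tag{7}$$

The Lipschitz condition and the equivalence of norms on affine functions give $\beta_Q\le C$ and $\sup_Q|\varphi-A_Q|\le C\ell(Q)$. If $R\subset5Q$ has side $\ell(Q)$ or $\ell(Q)/2$, the same equivalence gives

$$\sup_R|A_Q-A_R|+\ell(Q)|\nabla A_Q-\nabla A_R|\le C\ell(Q)(\beta_Q+\beta_R). \tag{8}$$

Let $\nu_Q$ be the upward unit normal to the graph of $A_Q$. For $y\in Q$ with $\ell(Q)=\ell_j$, put $s_j(y)=|\langle e,\nu_Q\rangle|$. Since $\nu_Q$ is a Lipschitz function of $\nabla A_Q$, (5) follows from (7) and (8).

*The exceptional sets.* Fix $Q\subset Q^0$, rescale so that $\ell(Q)=1$, and put $w=\varphi-A_Q$ and $\kappa=1/(2+5\sqrt n)$. Define

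$$Z_Q=\{v\in5Q:\ |w(u)|>\theta/2+\kappa|u-v|^2\text{ for some }u\in5Q\}.$$

For an integer $J\ge1$, let $\mathcal F(Q)$ consist of the dyadic cubes $R\subset5Q$ with $2^{-J}\le\ell(R)\le1$. Put $h_R=\beta_R\ell(R)$. Given $u\in5Q$, apply (8) from $Q$ to the unit cube containing $u$, and then along the cubes containing $u$ down to side $2^{-J}$. For a suitable $J\le C\ln(1/\theta)$ this gives

$$|w(u)|\le\theta/4+CJ\max\{h_R:\ R\in\mathcal F(Q),\ u\in5R\}.$$

Thus each $v\in Z_Q$ lies within distance $C\sqrt{Jh_R}$ of $5R$, for some $R\in\mathcal F(Q)$ with $h_R\ge\theta/(CJ)$. Such an $R$ accounts for measure at most

$$C\big(|R|+(Jh_R)^{n/2}\big)=C\big(\beta_R^{-2}+J^{n/2}\beta_R^{\,n-2}h_R^{-n/2}\big)\,\beta_R^2|R|.$$

Now $h_R\le\beta_R\le C$. Hence $\beta_R^{-2}\le h_R^{-2}$, while $\beta_R^{\,n-2}h_R^{-n/2}$ is at most $Ch_R^{-n/2}$ for $n\ge2$ and at most $h_R^{-3/2}$ for $n=1$. Each of these is at most $Ch_R^{-c}$. So

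$$|Z_Q|\le CJ^{2c}\theta^{-c}\sum_{R\in\mathcal F(Q)}\beta_R^2|R|.$$

This inequality is invariant under scaling, and each $R$ belongs to at most $5^n(J+1)$ families $\mathcal F(Q)$. By (7),

$$\sum_{Q\subset Q^0}|Z_Q|\le CJ^{2c+1}\theta^{-c}|Q^0|. \tag{9}$$

*The distance.* Again let $\ell(Q)=1$. Take $y\in Q$ and $0<t\le1$, and put $\sigma=|\langle e,\nu_Q\rangle|$ and $z=(y,A_Q(y))-te$. Let $(v,A_Q(v))$ be the orthogonal projection of $z$ on the graph of $A_Q$. It lies at distance $\sigma t$ from $z$. The vector $v-y$ has length at most one and depends only on $Q$ and $t$.

Suppose $y,v\notin Z_Q$. Then $|z-P(v)|\le\sigma t+\theta/2$. For $u\in5Q$ we have $|u-v|\le5\sqrt n$, and so

$$|z-P(u)|\ge\sqrt{\sigma^2t^2+|u-v|^2}-|w(u)|\ge\sigma t+\kappa|u-v|^2-|w(u)|\ge\sigma t-\theta/2 .$$

For $u\notin5Q$ we have $|z-P(u)|\ge|u-y|-t\ge1\ge\sigma t$. Thus $|\operatorname{dist}(z,\Gamma)-\sigma t|\le\theta/2$. Since $|w(y)|\le\theta/2$, it follows that

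$$|\operatorname{dist}(P(y)-te,\Gamma)-\sigma t|\le\theta .$$

For each fixed $t$, the map $y\mapsto v$ is a translation. So the set in (6) meets $Q$ in measure at most $2|Z_Q|$, and (9) gives (6). ∎

*Proof of Theorem 2.* Step 3 preserves the inequality $|W-\hat f(b)|\le\delta_j$. The last target therefore lies in $[\hat f(b)-\varepsilon,\hat f(b)]$, and Lemma 1(ii) gives correctness.

There are $k=\lceil\log_2(2\delta_0/\varepsilon)/(mq)\rceil\le CK/m^2$ cycles. Each costs at most $m+3$ minimizations, and at most $mq$ more if it fails. This proves the bound for every run. It remains to count the failures.

By Lemma 1(iii), $(b,\hat f(b))\in\Gamma$. Using Lemma 2, write this point as $P(y)$, with $y=y(b)\in\mathbf 1^\perp$. All these $y$ lie in a cube $Q^0$ of side $\ell_0=8\delta_0$. Since $b$ is a Lipschitz function of $y$, every Borel set $Y$ satisfies

$$\Pr(y\in Y)\le C|Y|. \tag{10}$$

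Apply Lemma 3 with $e$ the direction of the $M$-axis and

$$\theta=2^{-q}/(700m^2).$$

Note that $\ell_j=8\delta_j$, and that $D(\hat f(b)-t)=\operatorname{dist}(P(y)-te,\Gamma)$ for $t>0$.

Consider the cycle starting at $j$. Give $M'$ the *level* $j$ and $M_i$ the level $j_i$. Call $\hat f(b)-M$ the *depth* of a target $M$. Define three events.

(a) $D(\hat f(b)-\delta_j)<\delta_j/m^2$.

(b) $|s_{j_i}(y)-s_j(y)|>\theta$ for some $i<m$.

(c) One of the targets $M'$, $M_i$, say $M$, has level $l$, depth $t\in(0,\ell_l]$, and $|D(M)-s_l(y)t|>\theta\ell_l$.

*If none of these occurs, the cycle succeeds.* The depths of $M'$ and $M_0$ lie in $[3\delta_j,6\delta_j]$ and $[\delta_j,4\delta_j]$, and they differ by at least $\delta_j$. Hence $|s-s_j(y)|\le16\theta$. By monotonicity of $D$,

$$4\delta_js_j(y)\ge D(M_0)-8\theta\delta_j\ge\delta_j/m^2-8\theta\delta_j .$$

Thus $s\ge1/(4m^2)-18\theta\ge1/(8m^2)$.

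Suppose $|W_i-\hat f(b)|\le\delta_{j_i}$. Then $M_i$ has depth $t\in[\delta_{j_i},4\delta_{j_i}]$, and $|s-s_{j_i}(y)|\le17\theta$. Therefore

$$|W_{i+1}-\hat f(b)|=\frac{|D(M_i)-st|}{s}\le8m^2(8+68)\theta\delta_{j_i}<\delta_{j_{i+1}}.$$

By induction, the test in step 3 is passed.

*The events are rare.* If (a) occurs, then $0<D(M)<\delta_j/m^2$ on an interval of length $\delta_j$ inside $[-\delta_0,F]$. Apply (4) with $\chi$ the indicator of $(0,\delta_j/m^2)$. It shows that (a) has probability at most $C/m^2$. The sum over all cycles is at most $CK/m^4$.

Event (b) implies $mq\sum_{l=j}^{j+mq-1}|s_{l+1}(y)-s_l(y)|^2>\theta^2$. By Markov's inequality, (5) and (10), its probabilities sum to at most $Cm^2\theta^{-2}$.

For (c), condition on $b$ and on the draws used earlier. The depth of a target of level $l$ is then uniform on an interval of length $\ell_l/8$. So the target causes (c) with conditional probability at most $8/\ell_l$ times the measure of the offending $t\in(0,\ell_l]$. This measure depends only on $b$. By Fubini's theorem and (10), the unconditional probability is at most $C$ times the $l$-th term of (6). Each level is used at most twice, so the probabilities of (c) sum to at most $C\theta^{-c}m^{2c+1}$.

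Since $\theta^{-2}\le\theta^{-c}\le CKm^{-5c}$, the expected number of failures is at most $CK/m^4$. Consequently

$$\mathsf EN\le1+(m+3)k+CK/m^2=(1+o(1))\frac{K}{q\ln2}=(c+o(1))\frac K{\ln K}.\qquad∎$$

## 5. Optimality of the Estimate

**THEOREM 3.** For every rule that is correct on the programs satisfying (A1), there is such a program with

$$\mathsf EN\ge(c-o(1))\frac K{\ln K}.$$

The program may depend on the rule and on $\varepsilon$. It can be taken with $X=\mathbb R^n$, $g(x)=x$, and $f$ Lipschitz with a constant depending only on $n$ and $F$.

Put $a=F/(4n)$ and $\lambda(x)=F/2-a\sum_ix_i$. We use the programs

$$X=\mathbb R^n,\qquad g(x)=x,\qquad f=\lambda+w,\qquad|w|\le F/4,\quad\operatorname{Lip}(w)\le a/2. \tag{11}$$

Such an $f$ has Lipschitz constant at most $\Lambda=1+a(\sqrt n+1)$, and it decreases in each variable at rate at least $a/2$. Hence (H1) and (A1) hold, $\hat f(b)=f(b)$, and $E=\operatorname{epi}f$. The solution is simply $x=b$. The difficulty for a rule is to find a target that produces an $\varepsilon$-solution.

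We specify the minimizers as follows. If $M\ge f(b)$, take the point $b-s\mathbf 1$, $s\ge0$, at which $f=M$. If $M<f(b)$, every point $(u,f(u))$ of $E$ nearest to $(b,M)$ satisfies $u\ge b$ and $f(u)\ge M$, because $E+\mathbb R_+^{n+1}=E$. So $u$ minimizes $I(\cdot,M)$, and we take the lexicographically first such $u$. In both cases the answer is determined by the set of points of $E$ nearest to $(b,M)$.

For $M<f(b)$, every nearest point satisfies

$$f(b)-M\le(\Lambda+2/a)\,|u-b|. \tag{12}$$

Indeed, $(u+se_1,f(u)-as/2)\in E$ for $s\ge0$, where $e_1$ is the first unit vector. Differentiating the squared distance at $s=0$ gives $f(u)-M\le(2/a)(u_1-b_1)$, and $f(b)\le f(u)+\Lambda|u-b|$.

The next lemma bounds $N$ when the answers reveal essentially one random parameter at a time.

**LEMMA 4.** Fix $b$ and a deterministic rule. Let a program $f$ of the form (11) depend on independent variables $\xi_1,\dots,\xi_T$, uniform on $[-1,1]$. Suppose the rule almost surely names an $\varepsilon$-solution. For each $j\le T$, let

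- $f_j$ be a program of the form (11) depending only on $\xi_1,\dots,\xi_j$;
- $h_j,\eta_j$ be positive numbers;
- $v_j$ be a variable such that $v_j-h_j\xi_j$ depends only on $\xi_1,\dots,\xi_{j-1}$.

Suppose that on an event $G$, whenever $|M-v_j|>\eta_j$, the programs $f$ and $f_j$ give the same answer to $M$, and $|M-f(b)|>\Lambda\varepsilon$. Then

$$\mathsf E_\xi N\ge T\Pr(G)-\sum_{j=1}^T\min\{1,\eta_j/h_j\}.$$

*Proof.* An $\varepsilon$-solution $x$ has $f(x)\ge f(b+r(x))\ge f(b)-\Lambda\varepsilon$, and so $|f(x)-f(b)|\le\Lambda\varepsilon$. Let the rule, after naming $x$, repeat the target $f(x)$ forever. Its $(N+1)$-st target is then almost surely within $\Lambda\varepsilon$ of $f(b)$. Extend the rule arbitrarily to inconsistent sequences of answers.

Consider an auxiliary run with stages $j=1,\dots,T$, where $\mu_1$ is the first target. If $|\mu_j-v_j|\le\eta_j$, call stage $j$ a *hit* and put $\mu_{j+1}=\mu_j$. Otherwise give the rule the answer of $f_j$ to $\mu_j$, and let $\mu_{j+1}$ be its next target.

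Since $\mu_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, stage $j$ is a hit with probability at most $\min\{1,\eta_j/h_j\}$. On $G$, all answers given are the true ones, and all answered targets are farther than $\Lambda\varepsilon$ from $f(b)$. Hence, almost surely on $G$, $N$ is at least $T$ minus the number of hits. ∎

In both examples below, $\varepsilon$ is sufficiently small.

**Example 2 (ripples).** Put $\alpha=K^{-1/2}$ and $p=\lceil K^{1/2}\ln K\rceil$. Let $T$ be the largest integer with $p^{-T-1}\ge\varepsilon$. Then

$$T=(2+o(1))K/\ln K .$$

Fix a smooth $\omega:\mathbb R^n\to[0,1]$ that is positive on $(0,1)^n$ and zero elsewhere. For $j=1,\dots,T$, divide $\Omega$ into cubes of side $p^{-j}$. To each such cube $Q$, with lowest corner $x_Q$, attach the function $\omega_Q(x)=p^{-j}\omega(p^j(x-x_Q))$ and an independent variable $\xi_Q$, uniform on $[-1,1]$.

Start with $w_0=0$. Call a cube of side $p^{-j}$ *active* if $|\nabla w_{j-1}|\le a/4$ on it. Summing over the active cubes of that side, put

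$$w_j=w_{j-1}+\alpha\sum_Q\xi_Q\omega_Q .$$

Then $|\nabla w_j|\le a/4+C\alpha\le a/2$ and $|w_T-w_j|\le p^{-j-1}$. So $f=\lambda+w_T$ has the form (11).

Fix $b$ outside all cube boundaries, and let $Q_j$ be the cube of side $p^{-j}$ containing it. Condition on all variables except $\xi_j=\xi_{Q_j}$, $j\le T$. Let $f_j$ be obtained by setting $\xi_{j+1}=\dots=\xi_T=0$. The value $w_T(x)$ depends only on the variables of cubes containing $x$. Hence $f_j=f$ outside $Q_{j+1}$, and $f_T=f$.

Let $G$ be the event that $Q_1,\dots,Q_T$ are active. If $Q_j$ is the first inactive one, then on $Q_j$

$$\nabla w_{j-1}=\alpha\sum_{i<j}\xi_i\nabla\omega_{Q_i}.$$

This sum varies over $Q_j$ by at most $C\alpha\sum_{i<j}p^{i-j}\le a/8$, so its length at $b$ is at least $a/8$. Kolmogorov's maximal inequality gives $\Pr(G)\ge1-C\alpha^2T=1-o(1)$.

With $C_1=\sqrt n(\Lambda+2/a)$, put

$$h_j=\alpha\,\omega_{Q_j}(b),\qquad v_j=\lambda(b)+\sum_{i\le j}h_i\xi_i,\qquad\eta_j=(1+C_1)p^{-j-1}.$$

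On $G$ we have $f_j(b)=v_j$ and $|f(b)-v_j|\le p^{-j-1}$. Let $|M-v_j|>\eta_j$. Then $M$ lies on the same side of $f(b)$ and $f_j(b)$, farther than $C_1p^{-j-1}\ge\Lambda\varepsilon$ from both.

If $M$ is above them, both answers are $(M,0)$. If $M$ is below them, (12) shows that all nearest points of either epigraph have $u\notin Q_{j+1}$. These points therefore belong to both epigraphs, and the two sets of nearest points coincide. So Lemma 4 applies.

Finally, $p^j(b-x_{Q_j})$ is uniform on $\Omega$. The average over $b$ of $\min\{1,\eta_j/h_j\}$ is therefore at most

$$\int_\Omega\min\Big\{1,\frac{1+C_1}{\omega(x)\ln K}\Big\}\,dx=o(1).$$

**Example 3 (spikes).** Put $\alpha=K^{-1/n}$ and $h_j=(\alpha^2/\ln K)^j$. Let $T$ be the largest integer with $h_{T+1}\ge\varepsilon$. Then

$$T=(n/2+o(1))K/\ln K .$$

Let $L_j=(h_{j+1}/\alpha)\mathbb Z^n$ for $j<T$, and let $L_T=\mathbb R^n$. With independent $\xi_j$ uniform on $[-1,1]$, define

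$$\zeta_j=\sum_{i=1}^jh_i(2+\xi_i),\qquad f_j(x)=\lambda(x)+\min_{1\le i\le j}\Big\{\zeta_i+\frac a2\operatorname{dist}(x,L_i)\Big\},\qquad f=f_T .$$

All these programs have the form (11). For $i>j$ we have $h_{j+1}\le\zeta_i-\zeta_j\le4h_{j+1}$.

Let $G$ be the event that $\operatorname{dist}(b,L_j)\ge8h_{j+1}/a$ for all $j<T$. It depends only on $b$, and its probability is at least $1-C\alpha^nT=1-o(1)$. Put

$$v_j=\lambda(b)+\zeta_j,\qquad\eta_j=C_2h_{j+1}/\alpha^2,$$

where $C_2\ge1$ is chosen below. On $G$ we have $f(b)=v_T\in[v_j,v_j+4h_{j+1}]$. So $|M-v_j|>\eta_j$ implies $|M-f(b)|>\Lambda\varepsilon$. Since $f_T=f$, it remains to compare the answers for $j<T$.

If $M>v_j+\eta_j$, both answers are $(M,0)$, because $f(b)\le f_j(b)\le v_j+Ch_{j+1}/\alpha<M$.

Now let $t=v_j-M>\eta_j$, and put $\sigma=(1+na^2)^{-1/2}$. The graph of $\lambda+\zeta_j$ is a hyperplane at distance $\sigma t$ from $(b,M)$. Its points over $L_j$ belong to $\operatorname{epi}f_j$, and one of them lies within $Ch_{j+1}/\alpha$ of the foot of the perpendicular. If $C_2$ is large enough in terms of $n$ and $F$, then

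$$\operatorname{dist}((b,M),\operatorname{epi}f_j)^2\le\sigma^2t^2+Ch_{j+1}^2/\alpha^2<\sigma^2(t+h_{j+1})^2 .$$

Every point of $\operatorname{epi}f\setminus\operatorname{epi}f_j$ lies on or above the graph of $\lambda+\zeta_j+h_{j+1}$. Its distance from $(b,M)$ is thus at least $\sigma(t+h_{j+1})$. So the two epigraphs have the same nearest points. Lemma 4 applies, with $\eta_j/h_j=C_2/\ln K=o(1)$.

*Proof of Theorem 3.* Take the random program of Example 2 if $n\le4$, and that of Example 3 if $n>4$. Condition on $b$, on the random numbers of the rule, and on the variables other than $\xi_1,\dots,\xi_T$. By Fubini's theorem, for almost all values of these, the resulting deterministic rule almost surely names an $\varepsilon$-solution.

Apply Lemma 4 and average. The estimates in the examples show that the overall mean of $N$ is at least $(1-o(1))T=(c-o(1))K/\ln K$. Some realization of the program therefore satisfies the same bound. ∎

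**Remark.** Suppose $(f(x)-M)^2$ in (2) is replaced by $(f(x)-M)_+^2$, and (H2) is assumed for this functional. Then $d=D$ by (3), so Lemma 1(iii) and Theorem 2 hold without (A1). The minimizers specified for (11) remain minimizers, so Theorem 3 holds too. For the one-sided functional, $(c+o(1))K/\ln K$ is therefore the optimal average bound over all programs.

## References

[1] Aravkin A. Y., Burke J. V., Drusvyatskiy D., Friedlander M. P., Roy S.: Level-set methods for convex optimization. *Math. Programming* 174 (1259–390 in the collected issue pagination omitted), 2019.

[2] Azzam J.: Bi-Lipschitz parts of quasisymmetric mappings. arXiv:1308.0558.

[3] Brent R. P.: *Algorithms for Minimization without Derivatives.* Prentice-Hall, Englewood Cliffs, 1973.

[4] Clarke F. H.: A new approach to Lagrange multipliers. *Math. Oper. Res.* 1 (1976).

[5] Cortild D., Cartis C.: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

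[6] Dorronsoro J. R.: A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95 (1985).

[7] Fang X.: *The Cauchy Integral of Calderón and Analytic Capacity.* Ph.D. thesis, Yale University, 1990.

[8] Fujishige S., Hayashi T., Yamashita K., Zimmermann U.: Zonotopes and the LP-Newton method. *Optim. Eng.* 10 (2009).

[9] Hart J. C.: Sphere tracing: a geometric method for the antialiased ray tracing of implicit surfaces. *The Visual Computer* 12 (1996).

[10] Kurcyusz S., Majchrzak J.: Morrison-type algorithms for constrained optimization. Part I. *Control and Cybernetics* 8 (1979), No. 2.

[11] Li Y., Matsuno Y., Shi J.: Row-polar LP-Newton for linear programming with corral repair. arXiv:2609.13755.

[12] Morrison D. D.: Optimization by least squares. *SIAM J. Numer. Anal.* 5 (1968).

[13] Novak E., Ritter K., Woźniakowski H.: Average-case optimality of a hybrid secant-bisection method. *Math. Comp.* 64 (1995).

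[14] Spielman D. A., Teng S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51 (2004).

[15] Spingarn J. E., Rockafellar R. T.: The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4 (1979).
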